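# Optimal Convergence Speed of Clipped SGD in Non-Euclidean Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how fast any algorithm can reduce the gradient of a non-convex $(L_0,L_1)$-smooth function when smoothness, noise and stationarity are measured in a non-Euclidean norm. The number of samples required is the number of steps of noiseless clipped descent, multiplied by the batch size that estimates one gradient. Minibatch Clip-SGD is therefore optimal. For the $\ell_\infty$ norm on $\mathbb R^D$ and the spectral norm on $D\times D$ matrices, under bounded variance, this number is $\Theta\big(D\sigma^2(L_0\Delta\varepsilon^{-4}+L_1\Delta\varepsilon^{-3})\big)$. The rate is exact up to universal constants for all $\ell_r$ and Schatten-$r$ norms with $r\ge2$, heavy tails included, and up to logarithms for every unconditional or unitarily invariant norm. We also obtain the optimal exponent in every infinite-dimensional Banach space, and the optimal rate with variance reduction. The dimension need only be of order $\log^2N$ for $N$ samples.

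---

Robin (2026), refining Koloskova et al. (2023), gives explicit upper bounds for clipped SGD in the Euclidean norm, and names the non-Euclidean clipping of Pethick et al. (2025) as a possible next target. That family includes sign descent (Bernstein et al., 2018) and the spectral steps of Muon (Jordan et al., 2024). Its known guarantees carry dimension factors (see also Kovalev, 2025). We ask for the best speed achievable in such geometries, by clipping or by any other method.

Fix a norm $\|\cdot\|$ on $\mathbb R^d$ with dual $\|\cdot\|_*$. We write $|\cdot|$ for the Euclidean norm and $C$ for a universal constant that may change between occurrences. The smoothness class is that of Zhang et al. (2020), transposed to this norm.

> **Definition 1.** A differentiable function $f$ is $(L_0,L_1)$-smooth, with $L_0>0$ and $L_1\ge0$, if
> $$\|x-y\|\le 1/L_1\quad\Rightarrow\quad\|\nabla f(x)-\nabla f(y)\|_*\le\big(L_0+L_1\|\nabla f(x)\|_*\big)\|x-y\|.$$

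> **Definition 2.** Fix $p\in(1,2]$. An oracle call at $x$ draws a fresh $\xi$ and returns $g(x,\xi)$, where $\mathbb E\,g(x,\xi)=\nabla f(x)$ and $\mathbb E\|g(x,\xi)-\nabla f(x)\|_*^p\le\sigma^p$. The minimax error is
> $$\mathcal E(N)=\inf\ \sup\ \mathbb E\|\nabla f(\hat x)\|_*.$$
> The infimum is over randomized algorithms returning $\hat x$ after $N$ calls. The supremum is over such oracles and $(L_0,L_1)$-smooth $f$ with $f(0)-\inf f\le\Delta$.

> **Definition 3.** Let $w(g)$ maximize $\langle g,w\rangle$ over $\|w\|\le1$, and let $\mathrm P_c(g)=\min(\|g\|_*,c)\,w(g)$. Clip-SGD with batch size $B$ starts at $x_0=0$ and sets $x_{t+1}=x_t-\eta\,\mathrm P_c(g_t)$, where $g_t$ averages $B$ calls at $x_t$.

In the Euclidean norm, $\mathrm P_c$ is the usual clipping. The geometry enters the upper bound only through the worst error of a batch average,
$$\tau(B)=\sup\Big\{\mathbb E\big\|\tfrac1B\textstyle\sum_{i\le B}\xi_i\big\|_*\ :\ \xi_i\text{ i.i.d.},\ \mathbb E\xi_i=0,\ \mathbb E\|\xi_i\|_*^p\le1\Big\}.$$

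> **Theorem 1 (Convergence speed of Clip-SGD).** With $c=\sqrt{8L_0\Delta/T}$ and $\eta=1/(L_0+cL_1)$,
> $$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|_*\le\sqrt{\frac{2L_0\Delta}T}+\frac{2L_1\Delta}T+4\sigma\tau(B).$$

*Proof.* The argument is standard. Let $G=\|g_t\|_*$, $m=\min(G,c)$ and $\delta=\|g_t-\nabla f(x_t)\|_*$. The step has length at most $\eta c\le1/L_1$, and $\eta m(L_0+L_1G+L_1\delta)\le G+\delta$. Hence
$$f(x_{t+1})-f(x_t)\le-\eta m(G-\delta)+\tfrac12\eta m(G+\delta)\le-\tfrac12\eta mG+\tfrac32\eta c\delta.$$
We have $mG\ge cG-c^2/4$, as in Robin (2026, Lemma A.4), and $G\ge\|\nabla f(x_t)\|_*-\delta$. So the right side is at most $-\frac{\eta c}2(\|\nabla f(x_t)\|_*-4\delta-c/4)$. Sum over $t$ and use $\mathbb E\delta\le\sigma\tau(B)$. ∎

Define
$$\omega(T)=\sqrt{\frac{L_0\Delta}T}+\frac{L_1\Delta}T,\qquad \mathcal R_\tau(N)=\min\Big\{\omega(1),\ \min_{1\le B\le N}\big[\omega(N/B)+\sigma\tau(B)\big]\Big\}.$$
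Theorem 1 with $T=1$ and exact gradients gives $\|\nabla f(0)\|_*\le2\omega(1)$. Returning either $0$ or a random iterate therefore shows that $\mathcal E(N)\le4\mathcal R_\tau(N)$.

This method pays for a new batch at every step, and in the $\ell_\infty$ norm each batch costs $d\sigma^2/\varepsilon^2$ samples. One could hope that momentum or adaptive preconditioning pays the factor $d$ less often. We show that no method does.

The Euclidean case is known: see Arjevani et al. (2023) for $L_1=0$ and $p=2$, and Liang and Luo (2026) in general. Xie et al. (2025) prove a dimension-dependent lower bound for sign descent specifically. The closest works are Zhang and Lin (2026) and Hübler et al. (2026), which show that the factor $D$ is necessary for the spectral norm on $D\times D'$ matrices under ordinary smoothness. To our knowledge, they require a side $D'$ that grows polynomially with $1/\varepsilon$, and do not cover $\ell_\infty$ or general norms.

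The usual hard functions assign separate directions to their $T$ successive steps. Splitting $d$ coordinates in this way leaves only $d/T$ unknowns per step. We instead hide $T$ independent vectors in the *same* coordinates, and use a binary counter to expose them one after another. Random hidden directions come from Carmon et al. (2020), random withholding of the gradient from Arjevani et al. (2023), and the transfer of lower bounds through Euclidean sections from Guzmán and Nemirovski (2015). The noise is built from the following object.

> **Definition 4.** A *sketch* of dimension $K$, order $B>0$, distortion $\Lambda$ and size $S$ is a random linear map $A:\mathbb R^K\to\mathbb R^d$ such that, for all $v$,
> $$\mathbb E\operatorname{rank}A\le K/B,\qquad |v|\le\|\mathbb EAv\|_*\le\Lambda|v|,\qquad(\mathbb E\|Av\|_*^p)^{1/p}\le S|v|.$$

About $B$ samples of $Av$ are needed to learn one vector $v$. The next theorem says that this price is due at every step.

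> **Theorem 2 (Every step requires a new batch).** There is a universal $C_1$ with the following property. If there is a sketch of order $B\in[1,N]$ and dimension $K\ge C_1\log^2(2N)$, then
> $$\mathcal E(N)\ge\frac1C\min\Big\{\frac{\omega(N/B)}{\Lambda^2},\ \frac\sigma S\Big\}.$$
> If the sketch is deterministic, the term $\sigma/S$ can be dropped.

Let $T$ be the power of two in $[2^{12}N/B,\,2^{13}N/B)$. The appendix constructs random $C^2$ functions $\Phi,\Phi^\circ$ on $\mathbb R^K$ with two properties, where $C_0\ge1$ is universal.

- **Lemma A.1:** $\Phi>0$ and $\Phi(0)\le C_0T$. Moreover $|\nabla^2\Phi|\le C_0\min(1,|\nabla\Phi|)$, $|\nabla^2\Phi^\circ|\le C_0$ and $|\nabla\Phi-\nabla\Phi^\circ|\le C_0$, with Hessians measured in operator norm.
- **Lemma A.2:** After $2N$ queries, each revealing $\nabla\Phi^\circ(z)$ and $A(\nabla\Phi-\nabla\Phi^\circ)(z)$, any algorithm outputs a point where $|\nabla\Phi|\ge1/72$ with probability at least $1/2$.

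*Proof.* Let $U=\mathbb EA$. For $\epsilon,\lambda>0$ and $z=U^\top x/\lambda$, set
$$f(x)=\epsilon\lambda\,\Phi(z),\qquad g(x,A)=\epsilon\,U\nabla\Phi^\circ(z)+\epsilon\,A(\nabla\Phi-\nabla\Phi^\circ)(z).\tag{1}$$
Then $\nabla f(x)=\epsilon U\nabla\Phi(z)=\mathbb E\,g(x,A)$ and $\|\nabla f(x)\|_*\ge\epsilon|\nabla\Phi(z)|$. The noise has $L^p$ norm at most $2C_0S\epsilon$, and it vanishes if $A$ is deterministic.

Choose $\lambda=2C_0\Lambda^2\epsilon/(L_0+L_1\epsilon)$. As a map from $\|\cdot\|$ to $\|\cdot\|_*$, the Hessian satisfies
$$\|\nabla^2f(x)\|\le\tfrac12(L_0+L_1\epsilon)\min(1,|\nabla\Phi(z)|)\le\tfrac12\big(L_0+L_1\|\nabla f(x)\|_*\big).$$
Grönwall's inequality and $e^{s/2}-1\le s$ on $[0,1]$ give Definition 1. The initial gap is at most $2C_0^2\Lambda^2T\epsilon^2/(L_0+L_1\epsilon)$. The instance is therefore admissible for
$$\epsilon=\min\Big\{\frac{\omega(T)}{4C_0^2\Lambda^2},\ \frac{\sigma}{2C_0S}\Big\}.$$
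Lemma A.2 gives $\mathbb E\|\nabla f(\hat x)\|_*\ge\epsilon/144$ on average over $(\Phi,\Phi^\circ)$, hence for one fixed choice. ∎

It remains to find sketches of size about $1/\tau(B)$. We start with the norms for which everything is explicit.

> **Theorem 3 (Optimal speed in $\ell_r$ and Schatten norms).** Let $2\le r\le\infty$ and $1/q=1-1/r$. Consider the $\ell_r$ norm on $\mathbb R^D$, with $d=D$, or the Schatten-$r$ norm on $D\times D'$ matrices, with $D\le D'$ and $d=DD'$. Define
> $$\tau_0(B)=\min(B,D)^{(1/q-1/p)_+}\,B^{1/p-1}.$$
> If $d\ge C\log^2(2N)$, then $\ \mathcal R_{\tau_0}(N)/C\le\mathcal E(N)\le8\,\mathcal R_{\tau_0}(N)$.

To read this as a sample complexity, let $p'=p/(p-1)$ and take $\varepsilon$ small compared with $\sigma$ and $\omega(1)$. Up to universal constants multiplying $\varepsilon$, the necessary and sufficient number of samples is
$$\Big(\frac{L_0\Delta}{\varepsilon^2}+\frac{L_1\Delta}\varepsilon\Big)\times\begin{cases}(\sigma/\varepsilon)^{p'}&\text{if }r\le p',\\[2pt] \min\big\{(\sigma/\varepsilon)^r,\ D^{1-p'/r}(\sigma/\varepsilon)^{p'}\big\}&\text{if }r>p'.\end{cases}$$

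The same product law holds much more widely. A norm is *unconditional* if it is invariant under sign changes of the coordinates. Its dual has *cotype 2 with constant $\kappa$* if $(\sum\|y_i\|_*^2)^{1/2}\le\kappa\,\mathbb E\|\sum\gamma_iy_i\|_*$ for all finite families, where the $\gamma_i$ are independent standard Gaussians. The dual has *type $s$* if $\mathbb E\|\sum\gamma_iy_i\|_*$ is at most a constant times $(\sum\|y_i\|_*^s)^{1/s}$.

> **Theorem 4 (Optimal speed in general norms).**
>
> (i) Suppose the dual norm has cotype 2 with constant $\kappa$. Alternatively, suppose the norm is unconditional or is a unitarily invariant matrix norm, and set $\kappa=1$. If $d\ge C\log^2(2N)$, then
> $$(\kappa\log(2dN))^{-C}\,\mathcal R_\tau(N)\le\mathcal E(N)\le4\,\mathcal R_\tau(N).$$
>
> (ii) Replace $\mathbb R^d$ by any infinite-dimensional Banach space. Let $q\in[1,2]$ be the supremum of the types of its dual, and let $\alpha=\min(p,q)$. For fixed $L_0,\Delta,\sigma>0$ and $L_1\ge0$,
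> $$\mathcal E(N)=N^{-\frac{\alpha-1}{3\alpha-2}+o(1)}.$$
> If $q=1$, then $\mathcal E(N)$ stays bounded away from zero.

Part (i) covers weighted maxima of spectral and $\ell_\infty$ norms over the layers of a network, with $\kappa\le C$. Indeed $\ell_1$ and the nuclear norm have cotype 2 (Tomczak-Jaegermann, 1974), and $\ell_1$-sums preserve the constant. Part (ii) says that geometry changes the exponent in exactly the way heavy tails do. Both theorems rest on three facts.

- **Lemma A.3:** The norms of Theorem 3 have sketches of size $C/\tau_0(B)$, distortion $C$ and dimension at least $d/C$.
- **Lemma A.4:** The norms of Theorem 4(i) have sketches of sufficient dimension with size $1/\tau(B)$ and distortion $1$, both up to the stated logarithmic factor.
- **Lemma A.5:** The norms of Theorem 3 satisfy $\tau\le2\tau_0$, even for martingale differences.

*Proof of Theorems 3 and 4.* The finite-dimensional upper bounds follow from Theorem 1 and Lemma A.5.

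For the lower bounds, write $\tau$ for $\tau_0$ in the case of Theorem 3. Let $B$ be the largest integer in $[1,N]$ with $\omega(N/B)\le\sigma\tau(B)$. If there is none, then $\mathcal R_\tau(N)\le2\omega(N)$, and we apply Theorem 2 to a deterministic sketch of order one. Otherwise $\mathcal R_\tau(N)\le4\omega(N/B)$. This is immediate if $B=N$, and follows by testing $B+1$ if $B<N$. Theorem 2 with the sketch of Lemma A.3 or A.4 then concludes.

For part (ii), the Maurey–Pisier theorem (1976) states that the dual contains $\ell_q^D$ with distortion at most $2$ for every $D$. It thus inherits the sketches of Lemma A.3. Theorem 2 involves only the subspace containing the sketch, so taking $D$ large gives the lower bound with $\tau_0(B)=B^{1/\alpha-1}$.

Conversely, for $1\le s<\alpha$, symmetrization and type $s$ give $\tau(B)=O(B^{1/s-1})$. Theorem 1 applies with approximate maximizers $w(g)$, at an arbitrarily small cost. Optimizing over $B$ gives the exponent. For $\alpha=1$, use $\mathcal E(N)\le2\omega(1)$. ∎

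The oracle (1) is smooth in $x$, so it also settles the variance-reduced problem. In this variant, one call evaluates $g(\cdot,\xi)$ at two points with the same $\xi$, and Definition 1 is replaced by
$$(\mathbb E\|g(x,\xi)-g(y,\xi)\|_*^p)^{1/p}\le\bar L\|x-y\|.$$

> **Theorem 5 (Optimal speed with variance reduction).** Take the norms and dimensions of Theorem 3, and assume $\sigma^2\le\bar L\Delta\le N\sigma^2$. Up to universal constants, the minimax error of this variant is
> $$\min_{1\le B\le N}\Big[\frac{\bar L\Delta B}{\sigma N}+\sigma\tau_0(B)\Big].$$

For $r=\infty$ and $p=2$, this corresponds to $\Theta(D\bar L\Delta\sigma\varepsilon^{-3})$ samples.

*Proof.* For the lower bound, use (1) with the sketch of Lemma A.3. If $\epsilon\le\sigma\tau_0(B)/C$, the noise is admissible, and the oracle is $C\sigma/\lambda$-Lipschitz in $L^p$ by Lemma A.1. Take $\lambda=C\sigma/\bar L$. The gap $C_0\epsilon\lambda T$ is then at most $\Delta$ if $\epsilon\le\bar L\Delta B/(C\sigma N)$.

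Lemma A.2 allows two queries per sketch, so the error is at least a constant times the smaller of the two terms. Take the largest $B\le N$ for which the first term is at most the second. It exists because $\bar L\Delta\le N\sigma^2$. Compare with $B+1$ as before, or use $\sigma^2\le\bar L\Delta$ if $B=N$.

For the upper bound we use the SPIDER estimator (Fang et al., 2018). If $B>N/3$, return $0$, where the gradient is at most $\sqrt{2\bar L\Delta}\le C\bar L\Delta B/(\sigma N)$. Otherwise let $m=\lceil1/\tau_0(B)\rceil\le B$ and $\eta=\sigma/(m\bar L)$. Run $E=\lfloor N/(3B)\rfloor$ epochs of $m$ steps $x_{t+1}=x_t-\eta\,w(g_t)$. Each epoch starts with a batch of size $B$, then updates $g_t$ by averages of $\lceil B/m\rceil$ gradient differences. It uses at most $3B$ calls.

The centered differences have $L^p$ norm at most $2\sigma/m$, so Lemma A.5 gives $\mathbb E\|g_t-\nabla f(x_t)\|_*\le6\sigma\tau_0(B)$. Since $f$ is $\bar L$-smooth,
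$$f(x_{t+1})\le f(x_t)-\eta\|\nabla f(x_t)\|_*+2\eta\|g_t-\nabla f(x_t)\|_*+\bar L\eta^2/2.$$
Summing bounds the average expected gradient norm by $\bar L\Delta/(\sigma E)+13\sigma\tau_0(B)$. ∎

**Conclusion.** In the norms used for non-Euclidean clipping, the worst-case cost of stochastic optimization is the number of noiseless steps times the cost of one gradient estimate. Under Definition 2, the dimension factors of sign and spectral methods cannot be removed by any algorithm. We do not know whether Theorem 4(i) holds for every finite-dimensional norm, and we do not treat dimensions below $\log^2N$. Our oracles are unbiased vector fields, which need not be gradients of sampled losses.

## A Appendix: Deferred proofs

We first define $\Phi$ and $\Phi^\circ$. Write $T=2^J$. Split $z\in\mathbb R^K$ into small blocks $x_1,y_1,\dots,x_J,y_J,x_*$, each of dimension $k'=\lfloor K/(4J+2)\rfloor$, and one large block $y_0$ of dimension $k\ge K/2$. Blocks with index $i$ have scale $R_i=2^{2i/3}$, and $x_*$ has scale $1$.

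Let $\psi(x)=\sqrt{1+|x|^2}$ and $\rho(x)=\nabla\psi(x)=x/\psi(x)$. A *key* is a unit vector $u$ attached to a block $x$ of scale $R$. Its *score* is $s=\langle u,\rho(x/R)\rangle\in(-1,1)$. With $\psi$ and $\rho$ evaluated at $x/R$,
$$\nabla s=\frac{u-s\rho}{R\psi},\qquad|\nabla s|\le\frac1{R\psi},\qquad|\nabla^2s|\le\frac C{R^2\psi^2}.\tag{2}$$
Fix a smooth nondecreasing function $a$ equal to $0$ below $1/2$ and to $1$ above $3/4$. Set $b(s)=32(s-1/4)_+^3$ and $e(s)=4(1+s)$.

We build pairs $(W,G)$ recursively. A pair of level $0$ has one key on $y_0$, called a *leaf*. With $s$ its score, $W=e(s)$ and $G=a(s)$.

A pair of level $i$ uses two pairs $(W',G')$ and $(W'',G'')$ of level $i-1$, defined on the same variables but with separate keys. It adds a *switch* key on $x_i$ with score $s$, and a *flag* key on $y_i$ with score $\tilde s$:
$$\begin{aligned}W={}&(1-a(s))\big[W'+R_iG'e(s)\big]+a(s)\big[W''+H_{i-1}+8R_i+R_iG''e(\tilde s)\big]+R_ib(s),\\ G={}&a(\tilde s).\end{aligned}\tag{3}$$
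Here $H_0=8$ and $H_i=2H_{i-1}+30R_i$. Informally, finishing the first copy reveals the switch, the switch replaces the first copy by the second, and finishing the second reveals the flag. We order the keys accordingly: first copy, switch, second copy, flag.

Let $\Psi_i$ be the sum of $R\psi(x/R)$ over the blocks $y_0,x_1,y_1,\dots,x_i,y_i$, each with its own scale $R$. Take a pair of level $J$, append a last key on $x_*$ with score $s_*$, and put $H=H_J$. Define
$$F=\Psi_J-W-G\,e(s_*)+\psi(x_*)\big(1-b(s_*)\big),\qquad\Phi=H\log\big(1+\exp(F/H)\big).$$
There are $T$ leaves and fewer than $3T$ keys.

Define $W^\circ,F^\circ,\Phi^\circ$ by the same formulas, with the same $G$ and $H_i$, but with $W^\circ=0$ at level $0$. The difference $V=W-W^\circ$ equals $e(s)$ at level $0$ and satisfies
$$V=(1-a(s))V'+a(s)V''.\tag{4}$$
Thus $F=F^\circ-V$, and $V$ is affine in each leaf.

**Lemma A.1.** *For every choice of keys, $\Phi>0$, $\Phi(0)\le C_0T$, $|\nabla^2\Phi|\le C_0\min(1,|\nabla\Phi|)$, $|\nabla^2\Phi^\circ|\le C_0$ and $|\nabla\Phi-\nabla\Phi^\circ|\le C_0$. Moreover $|\nabla\Phi|\ge1/72$ wherever $s_*\le1/4$.*

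*Proof.* Since $0\le e\le8$ and $0\le b\le14$ on $[-1,1]$, induction gives $0\le W\le H_i$ at level $i$. Also $8\cdot2^i\le H_i\le C2^i$.

Let $\Gamma_i$ and $M_i$ be the suprema of $|\nabla W|$ and $|\nabla^2W|$ at level $i$. By (2), the terms $R_iG'e(s)$, $R_iG''e(\tilde s)$ and $R_ib(s)$ have gradient at most $C$ and Hessian at most $C/R_i$. The weights $1-a$ and $a$ in (3) sum to one, so
$$\Gamma_i\le\Gamma_{i-1}+C+\frac{CH_i}{R_i},\qquad M_i\le M_{i-1}+\frac{C(1+\Gamma_{i-1})}{R_i}+\frac{CH_i}{R_i^2}.$$
Hence $\Gamma_i\le C2^{i/3}$ and $M_i\le M_{i-1}+C2^{-i/3}$. By (2) again, the remaining terms of $F$ have bounded Hessians and gradient at most $C\sqrt{J+1}$. It follows that
$$|\nabla F|\le CT^{1/3},\qquad|\nabla^2F|\le C.$$
The same bounds hold for $F^\circ$. From (4), we get $0\le V\le8$ and $|\nabla V|\le4+\sum_iC/R_i\le C$.

Next we prove by induction that, at level $i$ and for every constant $\theta\ge0$,
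$$G<1\quad\Rightarrow\quad|\nabla(\Psi_i-W-\theta G)|\ge1/8.\tag{5}$$
By (2) and Lemma A.6(i), it suffices to find a block of scale $R$ on which $W+\theta G$ depends through a single score, with this score at most $3/4$ and the derivative with respect to it at least $4R$. At level $0$, the block $y_0$ qualifies.

At level $i$, the second bracket of (3) is at least the first. Therefore $\partial_sW\ge R_i\,[\,4(1-a(s))G'+b'(s)\,]$. We distinguish three cases.

- Case $s\le1/2$. If $G'=1$, the block $x_i$ qualifies. If $G'<1$, the gradient in the lower blocks is that of $\Psi_{i-1}-W'-R_ie(s)G'$, and the induction hypothesis applies.
- Case $1/2\le s\le3/4$. Here $b'(s)\ge6$, so $x_i$ qualifies.
- Case $s\ge3/4$. If $G''<1$, apply the induction hypothesis to the second copy. If $G''=1$, then $\partial_{\tilde s}(W+\theta G)\ge4R_i$. Also $G<1$ forces $\tilde s<3/4$, so $y_i$ qualifies.

This proves (5). Taking $\theta=e(s_*)$ gives $|\nabla F|\ge1/8$ where $G<1$. Where $G=1$, Lemma A.6(ii) gives the same bound in the block $x_*$. So $|\nabla F|\ge1/8$ everywhere.

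Finally, let $\chi=1/(1+\exp(-F/H))$. Then
$$\nabla\Phi=\chi\nabla F,\qquad|\nabla^2\Phi|\le\chi\big(|\nabla^2F|+|\nabla F|^2/H\big)\le C\chi\le C\min(1,8|\nabla\Phi|).$$
Likewise $|\nabla^2\Phi^\circ|\le C$, and $|\nabla\Phi-\nabla\Phi^\circ|\le|\nabla V|+8|\nabla F^\circ|/H\le C$. The bound $F(0)\le CT$ controls $\Phi(0)$. Where $s_*\le1/4$, we have $F\ge-H-8\ge-2H$, so $\chi\ge1/9$. ∎

**Lemma A.2.** *Take $B,T,K$ as in Theorem 2, and draw the keys independently and uniformly on their spheres. Let $A_1,\dots,A_{2N}$ be random linear maps, jointly independent of the keys, with $\mathbb E\operatorname{rank}A_t\le K/B$. An algorithm that knows these maps chooses $z_t$ and observes $\nabla\Phi^\circ(z_t)$ and $A_t(\nabla\Phi-\nabla\Phi^\circ)(z_t)$. With probability at least $1/2$, its output $z_{2N+1}$ satisfies $|\nabla\Phi(z_{2N+1})|\ge1/72$.*

*Proof.* We begin with a locality property. Suppose that key $j$ and all later keys have score below $1/4$ at $z$. Then, near $z$, the functions $F^\circ$ and $V$ do not change if the keys after $j$ are replaced by zero. If $j$ is a leaf, $F^\circ$ does not change if key $j$ is replaced by zero as well.

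To see this, note that $G=0$ for every pair containing key $j$, and descend through (3).

- If $j$ is in the first copy, then $a(s)=b(s)=G'=0$, so $W=W'$.
- If $j$ is the switch, then $W=W'+R_iG'e(s)$, which involves no later key.
- If $j$ is in the second copy, then $G''=0$ and the flag drops out.
- If $j$ is the flag, the pair has no later key.

The same holds for $W^\circ$, which vanishes at level $0$. The last key drops out of $F$ and $F^\circ$ when $G=b(s_*)=0$. This proves locality.

Now define a schedule that depends only on the maps. Give query $t$ the cost $2\operatorname{rank}A_t$, and let $\nu_1=1$. Set $\nu_{t+1}=\nu_t+1$ if key $\nu_t$ is not a leaf, or if the total cost of the queries $t'\le t$ with $\nu_{t'}=\nu_t$ has reached $k/128$. Otherwise set $\nu_{t+1}=\nu_t$.

Passing all leaves costs at least $TK/256$, while the expected total cost is at most $4NK/B\le TK/1024$. So with probability at least $3/4$, the schedule has not reached the last key at time $2N+1$. Fix such maps, and fix the randomness of the algorithm.

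Consider a modified run, where answer $t$ is computed from $F^\circ$ and $V$ with all keys after $\nu_t$ set to zero. If $\nu_t$ is a leaf, it is also set to zero in $F^\circ$. Fix $t$ and $j\ge\nu_t$, and condition on the other keys.

- If $j$ is not a leaf, no earlier answer involves it, so $z_t$ is independent of it.
- If $j$ is a leaf, it affects only the earlier answers with $\nu_{t'}=j$ and $A_{t'}\ne0$. It does so through $V(z_{t'})$ and $A_{t'}\nabla V(z_{t'})$, which amount to at most $2\operatorname{rank}A_{t'}$ linear measurements of the key. Their total number is below $k/128$.

In both cases, Lemma A.7 shows that key $j$ has score at least $1/4$ at $z_t$ with probability at most $2\exp(-k'/C)$. There are at most $(2N+1)\cdot3T\le CN^2$ pairs $(t,j)$, and $k'\ge C_1\log(2N)/C$. For $C_1$ large, all these scores are below $1/4$ with probability at least $3/4$.

On that event, locality shows by induction on $t$ that the modified run is the true run. The output then has $s_*<1/4$, and Lemma A.1 concludes. ∎

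The next two lemmas use two tools.

*Thinning.* Given a sketch of order $n\le B$, replace $A$ by $(B/n)A$ with probability $n/B$, and by $0$ otherwise. The order becomes $B$, the mean is unchanged, and the size is multiplied by $(B/n)^{1-1/p}$.

*Dvoretzky–Milman theorem* (see Figiel et al., 1977). Let a seminorm on $\mathbb R^k$ satisfy $\|v\|\le\beta|v|$, and let $\theta=\mathbb E\|\gamma\|/\sqrt k$ for a standard Gaussian vector $\gamma$. Then $\theta|v|/2\le\|v\|\le2\theta|v|$ on some subspace of dimension at least $k\theta^2/(C\beta^2)$.

**Lemma A.3.** *For the norms of Theorem 3 and every integer $B\ge1$, there is a sketch of order $B$, dimension at least $d/C$, distortion $C$ and size $C/\tau_0(B)$. For $B=1$ it can be deterministic.*

*Proof.* Let $\beta=D^{1/q-1/2}$, so that $\|v\|_q\le\beta|v|$. We have $\mathbb E\|\gamma\|_1\ge\sqrt{Dd}/C$. This is clear for vectors. For matrices it follows from $|\gamma|^2\le\|\gamma\|_1\|\gamma\|_\infty$, Cauchy–Schwarz and $\mathbb E\|\gamma\|_\infty\le2\sqrt{D'}$.

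Since $\|\cdot\|_q\ge D^{1/q-1}\|\cdot\|_1$, Dvoretzky–Milman gives a subspace of dimension $K\ge d/C$ on which $\|v\|_q\ge\beta|v|/C_2$, with $C_2$ universal. Identify it with $\mathbb R^K$.

For $n\le D$, split the coordinates (or rows) into $n$ groups of at most $2D/n$ each. Let $P$ keep one uniformly random group, and set $A=(C_2n/\beta)P$. This sketch has distortion $C_2$ and rank at most $2d/n$, hence order $n/C$. For $n=1$ it is deterministic and has order one. Moreover,
$$\mathbb E\|Pv\|_q^2\le(2D/n)^{2/q-1}\,|v|^2/n,$$
so its size is $Cn^{1-1/q}$. Thinning to order $B\ge n$ gives size $Cn^{1/p-1/q}B^{1-1/p}$. Take $n=\min(B,D)$ if $q<p$, and $n=1$ otherwise. ∎

**Lemma A.4.** *Assume the hypotheses of Theorem 4(i), and let $\lesssim$ hide a factor $(\kappa\log(2dN))^C$. For every integer $B\le N$, there is a sketch of order $B$, dimension at least $K_0=\lceil C_1\log^2(2N)\rceil$, distortion $\lesssim1$ and size $\lesssim1/\tau(B)$. There is also a deterministic sketch of order one and dimension $K_0$ with distortion $\lesssim1$.*

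*Proof.* By John's theorem, any $K_0$-dimensional subspace is Euclidean up to distortion $\sqrt{K_0}$. This gives the deterministic sketch.

Let $\mathfrak t(n)$ be the maximum of $\mathbb E\|\sum_{i\le n}\gamma_i\xi_i\|_*$ over vectors $\xi_i$ in the dual unit ball. Given $B$ noise samples, the $h$-th largest norm is at most $h^{-1/p}(\sum\|\xi_i\|_*^p)^{1/p}$. Symmetrize, sort the samples by norm, and split them into dyadic groups. This shows that for some $n\le B$,
$$\tau(B)\lesssim B^{1/p-1}n^{-1/p}\,\mathfrak t(n).$$
By thinning, it suffices to find a sketch of order $n$ whose size for the exponent $2$ is $\lesssim n/\mathfrak t(n)$.

We claim that there are $m\le n$ vectors $\xi_i$ in the dual unit ball, and a subspace $E\subset\mathbb R^m$ of some dimension $k$, with the following property. Writing $\Xi v=\sum v_i\xi_i$ and $M=\mathbb E\|\Xi\gamma_E\|_*$ for a standard Gaussian $\gamma_E$ on $E$,
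$$M\gtrsim\sqrt{m/n}\;\mathfrak t(n),\qquad\|\Xi v\|_*\lesssim M|v|/\sqrt k\quad\text{on }E.\tag{6}$$

Assume (6), and let $\theta=M/\sqrt k$. Dvoretzky–Milman gives a subspace of $E$ of dimension $K\gtrsim k$ on which $\theta|v|/2\le\|\Xi v\|_*\le2\theta|v|$. On it, set $Av=(2m/\theta)v_i\xi_i$ with $i$ uniform in $\{1,\dots,m\}$. This sketch has rank at most one, hence order $K$. Its distortion is $4$ and its size is $2\sqrt m/\theta$. Thinning to order $n$ gives size $\lesssim\sqrt{mn}/M\lesssim n/\mathfrak t(n)$, which settles the case $K\ge K_0$.

If $K<K_0$, then $k\lesssim1$. Since $M\le\sqrt{mk}$, (6) gives $\mathfrak t(n)\lesssim\sqrt n$. Thinning the deterministic sketch then suffices, as it yields size $\sqrt{K_0n}$.

It remains to prove (6). Start from vectors $\xi_1,\dots,\xi_n$ attaining $\mathfrak t(n)$.

- *Cotype 2.* Take $m=n$. Choose an orthonormal basis greedily, with $v_j$ maximizing $\|\Xi v\|_*$ among unit vectors orthogonal to the previous ones. These maxima decrease, and their squares sum to at most $\kappa^2\mathfrak t(n)^2$. So the $j$-th is at most $\kappa\mathfrak t(n)/\sqrt j$. Some dyadic block $E=\operatorname{span}\{v_j:h\le j<2h\}$ has $M\ge\mathfrak t(n)/\log_2(2n)$, and (6) follows.

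- *Unconditional norms.* Operations on vectors are coordinatewise here. Let $\xi^*_h$ be the $h$-th largest of the $|\xi_i|$. Bounding a maximum of $d$ Gaussians gives
$$\mathfrak t(n)\lesssim\Big\|\big(\textstyle\sum_i\xi_i^2\big)^{1/2}\Big\|_*\le\displaystyle\sum_{h\text{ dyadic}}\sqrt h\,\|\xi_h^*\|_*.$$
Fix $h$ with $\sqrt h\|\xi_h^*\|_*\gtrsim\mathfrak t(n)$, and draw $\lceil n/h\rceil$ uniform indices. The maximum of the corresponding $|\xi_i|$ has expectation at least $\xi_h^*/2$, so for some draw its norm is at least $\|\xi_h^*\|_*/2$. Assign each coordinate to one vector attaining the maximum there. We obtain $m\le n$ disjointly supported vectors in the dual unit ball, still denoted $\xi_i$, with
$$\vartheta:=\big\|\textstyle\sum_i\xi_i\big\|_*/\sqrt m\ \gtrsim\ \mathfrak t(n)/\sqrt n.\tag{7}$$
Pass to a subfamily maximizing $\vartheta$, and take $E=\mathbb R^m$. Unconditionality and Jensen's inequality give $M\ge\sqrt{2/\pi}\,\vartheta\sqrt m$. By maximality, any $j$ of the vectors have a sum of norm at most $\vartheta\sqrt j$. Sorting the entries of $v$ into dyadic groups gives $\|\Xi v\|_*\le\vartheta\log_2(2n)|v|$. This proves (6).

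- *Unitarily invariant norms.* Let $\varphi(j)$ be the dual norm of a partial isometry of rank $j$. Split the singular values of each $\xi_i$ into dyadic groups. Group $h$ has rank at most $h$ and operator norm at most $1/\varphi(h)$. For some $h$, the Gaussian sum $Z$ of these pieces has $\mathbb E\|Z\|_*\gtrsim\mathfrak t(n)$. Its rank is at most $nh$. Its singular values satisfy
$$\mathbb E\,s_j(Z)\le\frac{\sqrt{nh/j}}{\varphi(h)},\qquad\mathbb E\,s_1(Z)\le\frac{C\sqrt{n\log(2d)}}{\varphi(h)},$$
by its Frobenius norm and by the bound for matrix Gaussian series (Tropp, 2015, Theorem 4.1.1). Now use $\|Z\|_*\le\sum_{j\text{ dyadic}}s_j(Z)\varphi(j)$, with the second estimate for $j\le h$ and the first for $j>h$. Some dyadic $j\in[h,nh]$, at most the shorter side, then satisfies $\sqrt{h/j}\,\varphi(j)/\varphi(h)\gtrsim\mathfrak t(n)/\sqrt n$. Take $j/h$ disjoint diagonal matrices, each with $h$ entries equal to $1/\varphi(h)$. They satisfy (7). The norm is unconditional on diagonal matrices, so the previous case concludes. ∎

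**Lemma A.5.** *For the norms of Theorem 3, martingale differences with $\mathbb E\|\xi_i\|_q^p\le1$ satisfy $\mathbb E\|\frac1B\sum_{i\le B}\xi_i\|_q\le2\tau_0(B)$.*

*Proof.* For $1\le s\le q\le2$, we have $\|x+y\|_q^s+\|x-y\|_q^s\le2\|x\|_q^s+2\|y\|_q^s$. The case $s=q$ is the Clarkson–McCarthy inequality (McCarthy, 1967). Smaller $s$ follows from concavity and subadditivity of $t\mapsto t^{s/q}$.

For centered $y$, Jensen's inequality gives $\mathbb E\|x-y\|_q^s\ge\|x\|_q^s$. Conditioning and iterating, we obtain $\mathbb E\|\sum\xi_i\|_q^s\le2\sum\mathbb E\|\xi_i\|_q^s$.

Taking $s=\min(p,q)$ gives the bound $2B^{1/s-1}$. If $q<p$, we can also work in the $p$-norm with $s=p$ and use $\|\cdot\|_p\le\|\cdot\|_q\le D^{1/q-1/p}\|\cdot\|_p$. This gives $2D^{1/q-1/p}B^{1/p-1}$. The smaller available bound is $2\tau_0(B)$. ∎

**Lemma A.6.** *Let $|u|=1$, $s=\langle u,\rho\rangle$ and $v=(1-h)\rho-\beta(u-s\rho)$, with $\rho,\psi$ evaluated at the same point. Then $|v|\ge1/8$ in each of the following cases:*

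*(i) $h=0$, $\beta\ge4/\psi$ and $s\le3/4$;*

*(ii) $h=b(s)$ and $\beta=4/\psi+b'(s)$.*

*Proof.* Since $|\rho|^2=1-\psi^{-2}$,
$$\langle v,u\rangle=(1-h)s-\beta(1-s^2),\qquad\langle v,\rho\rangle=(1-h)(1-\psi^{-2})-\beta s\psi^{-2}.$$
If $s>3/4$, we are in case (ii) with $h\ge4$, so $\langle v,u\rangle\le-2$. If $s\le3/4$ and $\beta\ge2$, then $\langle v,u\rangle\le s-2(1-s^2)\le-1/8$.

Otherwise $\beta<2$, which forces $\psi>2$. In case (i), $\langle v,\rho\rangle\ge3/4-1/2$. In case (ii), $b'(s)<2$ forces $s<1/2$ and $h\le1/2$, so $\langle v,\rho\rangle\ge3/8-1/4$. ∎

**Lemma A.7.** *Let $u$ be uniform on the unit sphere of $\mathbb R^k$, with $k\ge128$. Let $v$, with $|v|\le1$, be computed from fewer than $k/128$ adaptively chosen linear measurements of $u$. Then $\mathbb P(\langle u,v\rangle\ge1/4)\le2\exp(-k/C)$.*

*Proof.* Treat $v$ as one more measurement. After Gram–Schmidt and padding, we have $m=\lfloor k/64\rfloor$ orthonormal directions, each chosen from the previous results, whose span contains $v$. Given the previous results, the unmeasured part of $u$ is uniform on a sphere in the orthogonal complement. So the $m$ results have the law of the first $m$ coordinates of $u$.

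Their Euclidean norm bounds $\langle u,v\rangle$. The norm of the first $m$ coordinates is a $1$-Lipschitz function with mean at most $1/8$, and concentration on the sphere concludes. ∎
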